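# Best arm identification in dependent rare events

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence best arm identification when each arm pays a large reward with tiny probability and the rewards of an arm need not be independent. Dependence is described by a graph of bounded degree with clique number $\omega$, which covers $m$-dependence with $\omega=m+1$. The algorithm must be correct under every law that the graph allows. We determine the optimal sample complexity, including its constant, as the rewards become rare.

If the graph is known and evenly covered by its largest cliques, the answer is the Compound Poisson max-min problem of Bhattacharjee, Vijayan and Juneja with two changes. Rewards in a cluster are added up, and the reward bounds are multiplied by $\omega$. Consequently, on independent data with close means, protection against dependence is asymptotically free. If the graph is hidden, the same protection costs a factor of exactly $\omega$. In both cases standard concentration bounds lose the fractional chromatic number, which can be arbitrarily larger than $\omega$.

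## 1 Introduction

An advertiser who compares advertisements by the sales they generate works with sparse data. Almost every impression earns nothing, and a few earn a great deal. The sales are also seldom independent. One customer may see an advertisement several times, and a purchase may prompt purchases by family or friends. Similar clumping appears when systems are compared by simulation, since a rare event in one period tends to persist into the next.

Bhattacharjee et al. (2023) model such comparisons as a best arm identification (BAI) problem in which arm $i$ pays amounts of order $\gamma^{-\alpha_i}$ with probabilities of order $\gamma^{\alpha_i}$. They show that, as $\gamma\to0$, the sample complexity is governed by a max-min problem for Compound Poisson processes. Their analysis uses independence throughout. Compound Poisson limits, however, also hold for locally dependent rare events. We therefore ask whether the max-min problem survives local dependence, and how many more samples an agent needs if its guarantee may not rest on independence.

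**Related literature:** For independent rewards, the optimal constant as the error probability $\delta\to0$ is known for exponential families (Garivier and Kaufmann, 2016), for nonparametric classes (Agrawal et al., 2020), and now for general dominated models (Degenne and Serré, 2026). Ba et al. (2026) derive Poisson limits of bandits with independent Bernoulli rewards. Beyond independence, Moulos (2019) treats parametric Markov arms, and Zierahn et al. (2026) treat shifts common to all the means. Kim and Nelson (2006) allow stationary output, with guarantees that are asymptotic in the indifference zone. Tests by betting (Waudby-Smith and Ramdas, 2024) need a constant conditional mean, which local dependence destroys.

The standard way to handle a dependency graph is to split the sample into independent classes. This divides error exponents by $m+1$ for $m$-dependent data (Hoeffding, 1963) and by the fractional chromatic number in general (Janson, 2004). Better bounds exist for functions of independent variables that are each read a few times (Finner, 1992; Gavinsky et al., 2015), but a dependency graph need not come from such a representation (Aaronson et al., 1989). Compound Poisson approximation (Barbour et al., 1992) has additive errors, which do not suffice as $\delta\to0$. We know of no earlier exact BAI constant under nonparametric local dependence.

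**Contributions:** Let $\omega$ be the clique number. In Section 3 we define a max-min value $V_\omega$, where $V_1$ is the value of Bhattacharjee et al. (2023). We prove matching lower and upper bounds as $\delta\to0$ and then $\gamma\to0$.

- With known graphs, the sample complexity is $\log(1/\delta)/V_\omega$, for both independent and clustered rewards.
- We characterize when $V_\omega=V_1$. For example, with independent all-or-nothing rewards, guarding against $m$-dependence is free if the best mean is at most $1+1/m$ times each of the others.
- If only bounds on the degree and clique number are known, the sample complexity on independent rewards is $\omega\log(1/\delta)/V_1$.

Both upper bounds come from one moment inequality for rare dependent variables.

Section 2 describes the model. Section 3 gives the lower bounds and the price of dependence, and Section 4 gives the algorithm. Section 5 works out an example and Section 6 concludes. All proofs are in the appendices.

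## 2 Modelling Framework

Let $G$ be a graph on $\mathbb Z$. A family $(X_t)$ is *$G$-dependent* if $(X_t)_{t\in S}$ and $(X_t)_{t\in T}$ are independent whenever $S$ and $T$ are disjoint and joined by no edge.

Fix integers $\omega\ge1$ and $d\ge\max(1,\omega-1)$. Each arm $i\in[K]$ has a known reward bound $R_i$ and a graph $G_i$ with degrees at most $d$ and cliques of size at most $\omega$. Its $n$-th pull returns $X_{i,n}$. A bandit is *admissible* if the arms are mutually independent and each $(X_{i,t})_t$ is $G_i$-dependent, takes values in $[0,R_i]$, and has a mean that does not depend on $t$. It need not be rare or stationary.

An algorithm samples sequentially, stops at a time $\tau_\delta$ and recommends an arm. It errs if it stops and that arm does not have the largest mean. We consider two guarantees.

- It is *$\delta$-correct with known graphs* if it errs with probability at most $\delta$ on every bandit admissible for the given $G_1,\dots,G_K$.
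- It is *$\delta$-correct with hidden graphs* if this holds for all graphs that obey the bounds $d$ and $\omega$.

### 2.1 The Rare Event Setting with Clusters

We measure sample complexity on rare instances. Let $R_i=B_i\gamma^{-\alpha_i}$, where $\alpha_i>0$ and $\gamma$ is small.

An *i.i.d. instance* is an instance of Bhattacharjee et al. (2023). Arm $i$ independently pays $a_{ij}\gamma^{-\alpha_i}$ with probability $p_{ij}\gamma^{\alpha_i}$, for finitely many $a_{ij}\in(0,B_i]$, and otherwise pays zero.

To describe clustered rewards, call a graph *tiled* if there are bijections $\pi_1,\dots,\pi_\omega$ of $\mathbb Z$ and an integer $D$ such that, for every $t$,
$$C_t=\{\pi_1(t),\dots,\pi_\omega(t)\}\ \text{ is a clique of size }\omega,\qquad \pi_1(t)=t,\qquad|\pi_l(t)-t|\le D .$$
The graph of $m$-dependence is tiled, with $\omega=m+1$ and $\pi_l(t)=t+l-1$. So is any graph in which consecutive disjoint blocks of $\omega$ pulls form cliques, whatever other edges it has.

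On tiled graphs, a *shock instance* is built from i.i.d. vectors $\xi_{i,t}\in[0,B_i]^\omega$, $t\in\mathbb Z$. The shock $\xi_{i,t}$ equals the $j$-th of finitely many nonzero patterns with probability $p_{ij}\gamma^{\alpha_i}$, and is zero otherwise. It offers $\gamma^{-\alpha_i}$ times its $l$-th coordinate to pull $\pi_l(t)$. Each pull returns the largest of its $\omega$ offers. Here $a_{ij}$ denotes the *sum* of the coordinates of pattern $j$.

Shock instances are admissible, because sets of pulls joined by no edge use disjoint shocks, and all pulls of an arm have the same law. Patterns supported on the first coordinate give the i.i.d. instances.

Put $\mu_i=\sum_ja_{ij}p_{ij}>0$ and assume $\mu_1>\mu_i$ for $i\ne1$. Write $\rho=\gamma^{\min_i\alpha_i}$. Constants in $O(\cdot)$ depend only on $K$, $\omega$, the $B_i$, the patterns and the $p_{ij}$. A pull receives two nonzero offers with probability $O(\gamma^{2\alpha_i})$, so arm $i$ has mean $\mu_i+O(\rho)$.

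## 3 Lower Bound Problem

Let $g_i(c)=\sum_jp_{ij}\log(1+ca_{ij})$, and define
$$\mathcal K^L(x)=\sup_{c\ge0}\{g_1(c)-cx\},\qquad \mathcal K_i^U(x)=\max_{0\le c\le1/(\omega B_i)}\{g_i(-c)+cx\}.\tag{1}$$
For $w\in[0,\infty)^K$, and with $\Sigma_K$ the probability simplex, set
$$\mathcal P_i(w)=\min_{x\in[\mu_i,\mu_1]}\big\{w_1\gamma^{\alpha_1}\mathcal K^L(x)+w_i\gamma^{\alpha_i}\mathcal K^U_i(x)\big\},\qquad V_\omega=\max_{w\in\Sigma_K}\min_{i\ne1}\mathcal P_i(w).\tag{2}$$
The functions in (1) are Poisson versions of the dual formulas of Honda and Takemura (2010). For $\omega=1$, problem (2) is the approximate lower bound problem of Bhattacharjee et al. (2023). The graph enters only through the product $\omega B_i$.

**Theorem 1.** *Let $\gamma$ be small enough.*

*(a) On a shock instance, every algorithm that is $\delta$-correct with known graphs satisfies*
$$\mathbb E[\tau_\delta]\ge\frac{1-O(\rho)}{V_\omega}\log\frac1{2.4\delta}-2KD .$$

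*(b) On an i.i.d. instance, algorithms that are $\delta$-correct with hidden graphs satisfy*
$$\liminf_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}\ge(1-O(\rho))\frac{\omega}{V_1}.$$

See Appendices A and B for the proof. Theorem 4 below shows that both bounds are attained.

### 3.1 The price of dependence

On an i.i.d. instance, the price of protection is therefore $\omega$ with hidden graphs and $V_1/V_\omega$ with known tiled graphs. The next theorem describes the latter ratio. Let $\alpha_{\max}=\max_i\alpha_i$.

**Theorem 2.** *Consider an i.i.d. instance with $\omega\ge2$, and let*
$$\bar x_i=\sum_j\frac{a_{ij}p_{ij}}{1-a_{ij}/(\omega B_i)} .$$

*(a) We have $1\le V_1/V_\omega<\omega$.*

*(b) $V_\omega=V_1$ if and only if, at some optimal weights for $V_1$, the minimizers $x_i^*$ in that problem satisfy $x_i^*\le\bar x_i$ for all $i\neq1$. This holds if $\mu_1\le\bar x_i$ for all $i\ne1$, and in particular if*
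$$\mu_1-\mu_i\le\frac{\sum_ja_{ij}^2p_{ij}}{\omega B_i}\qquad\text{for all }i\ne1 .$$

*(c) If arm 1 alone has $\alpha_i=\alpha_{\max}$, then $V_1/V_\omega\to1$ as $\gamma\to0$, whatever the gaps.*

*(d) If $\alpha_1<\alpha_{\max}$, then $\gamma^{\alpha_{\max}}/V_\omega\to\sum_{i:\alpha_i=\alpha_{\max}}1/\mathcal K_i^U(\mu_1)$. This also holds for $\omega=1$.*

See Appendix C for the proof.

### 3.2 Discussion on Theorems 1 and 2

An inferior arm could have a larger mean than it appears to have for two reasons. The rewards already seen could be more frequent, or there could be rewards of a kind not yet seen. Under independence, the most valuable unseen event is a single reward of size $R_i$. Under dependence, it is a whole clique paying $R_i$ at once. Any larger cluster contains two independent rare events, and so is negligible.

With a known graph, the agent can check that full cliques have not occurred. For small gaps they are then a less plausible explanation than ordinary fluctuation, and nothing changes. With a hidden graph, rewards that look isolated might have arrived in groups of $\omega$. The agent cannot rule this out, so each reward carries only $1/\omega$ of its usual evidence.

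## 4 Track and Stop Algorithm

### 4.1 A moment inequality

For a set $C$ of vertices, write $Y(C)=\sum_{v\in C}Y_v$.

**Theorem 3.** *Let $Y_1,\dots,Y_n$ be $G$-dependent, where $G$ has degrees at most $d$. Suppose $|Y_v|\le b$ and $\mathbb P(Y_v\ne0)\le\epsilon$ for all $v$, and that one of the following holds:*

*(i) all $Y_v\le0$, $b\le1$, and $Y(C)\ge-1$ for every clique $C$, in which case put $M=1$;*

*(ii) all $Y_v\ge0$, in which case put $M=1+b$.*

*Let $A=20d^2M^{3d}$, and let $F$ be the minimum of $\prod_C(1+Y(C))$ over all partitions of $[n]$ into cliques $C$. If $A\epsilon\le1$, then*
$$\mathbb E[F]\le\exp\Big(\sum_v\mathbb E Y_v+Abn\epsilon^2\Big).$$

The proof, in Appendix D, adapts the vertex-deletion induction used for the local lemma and the hard-core gas (Shearer, 1985; Scott and Sokal, 2005). The point is that $F$ obeys the hard-core recursion except when two independent rare events occur close together.

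For comparison with earlier bounds, take $Y_v=(e^{\omega\theta X_v}-1)/\omega$ with $X_v\in[0,1]$. For fixed $d$ and $\theta$, Theorem 3 and the AM–GM inequality give
$$\log\mathbb E\,e^{\theta\sum_vX_v}\le\frac1\omega\sum_v\mathbb E\big[e^{\omega\theta X_v}-1\big]+O_{d,\theta}(n\epsilon^2).$$
This is the bound obtained by splitting into independent classes, with the clique number in place of the fractional chromatic number.

### 4.2 The algorithm TS(C)

Our algorithm, Track and Stop on Clusters, has a parameter $\eta\in(0,1)$. It first replaces each reward $X$ of arm $i$ by $\tilde X=X/R_i$. A value below $\eta$ is rounded to $0$ or $\eta$ by an independent coin that preserves the mean.

A *cluster* is a connected component of the subgraph induced by the nonzero $\tilde X$ among the first $n$ pulls. Grouping in this way is the declustering of extreme value statistics (Davison and Smith, 1990). Let $\psi(y)=\log(1+y)$ for $y\ge\eta-1$, continued to the left by its tangent line. Then $\psi$ is concave and $1/\eta$-Lipschitz. Define
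$$\begin{aligned}
&\text{known graphs:}&\Phi_{i,n}(\lambda)&=\frac1n\sum_{\text{clusters }\Gamma}\psi\big(\lambda\tilde X_i(\Gamma)\big),&H&=\frac{20d^2}{\eta^2};\\
&\text{hidden graphs:}&\Phi_{i,n}(\lambda)&=\frac1{n\omega}\sum_{t\le n}\psi\big(\omega\lambda\tilde X_{i,t}\big),&H&=\frac{20d^2}{\eta^2}\Big(1+\frac1\eta\Big)^{3d}.
\end{aligned}$$

For $0\le u\le1/(2H)$, let $h_\pm(u)=u\pm Hu^2$. For larger $u$, let $h_+(u)=\infty$ and $h_-(u)=1/(4H)$. With the convention $0\cdot\infty=0$, the empirical versions of (1) are
$$\hat{\mathcal K}^L_{i,n}(x)=\max_{0\le\lambda\le1/\eta}\{\Phi_{i,n}(\lambda)-\lambda h_+(x/R_i)\},$$
$$\hat{\mathcal K}^U_{i,n}(x)=\max_{0\le\lambda\le(1-\eta)/\omega}\{\Phi_{i,n}(-\lambda)+\lambda h_-(x/R_i)\}.$$
Both are nonnegative. The first is nonincreasing in $x$ and the second is nondecreasing. With $N_i=N_i(t)$ the current number of pulls of arm $i$, put
$$\hat{\mathcal P}_{k,i}(w)=\inf_{x\ge0}\big\{w_k\hat{\mathcal K}^L_{k,N_k}(x)+w_i\hat{\mathcal K}^U_{i,N_i}(x)\big\},\qquad\beta(t,\delta)=\log\frac{9K}{\eta^4\delta}+5\log t .$$
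Sampling follows the cumulative tracking idea of Garivier and Kaufmann (2016).

> **Algorithm TS(C).** Let $k$ denote the arm with the largest current sample mean. In round $t=1,2,\dots$:
> 1. If $t\le K$, let $w(t)$ be uniform. Otherwise let $w(t)$ maximize $\min_{i\ne k}\hat{\mathcal P}_{k,i}(w)$ over $\Sigma_K$.
> 2. Put $\bar N_i(t)=\sum_{r\le t}\big[(1-r^{-1/2})w_i(r)+r^{-1/2}/K\big]$. Pull an arm maximizing $\bar N_i(t)-N_i(t-1)$, and update the statistics.
> 3. If $t\ge K$ and $\min_{i\ne k}\hat{\mathcal P}_{k,i}(N(t))\ge\beta(t,\delta)$, stop and recommend $k$.

### 4.3 $\delta$-correctness and sample complexity of TS(C)

**Theorem 4.** *For every $\eta$, each version of TS(C) is $\delta$-correct in its setting. If $\eta+H\rho$ is below a constant determined by the instance, then*
$$\limsup_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}\le\big(1+O(\eta+H\rho)\big)\cdot\begin{cases}1/V_\omega&\text{known graphs, shock or i.i.d. instance},\\ \omega/V_1&\text{hidden graphs, i.i.d. instance}.\end{cases}$$

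See Appendices E and F for the proof.

For fixed $d$, the choice $\eta=1/\log(3+\min_iR_i)$ makes the error term vanish as $\gamma\to0$. TS(C) then matches Theorem 1 without knowing $\gamma$ or the $\alpha_i$. With known graphs the degree may even grow, since $\eta=(d^2\rho)^{1/3}$ works whenever $d^2\rho\to0$.

On i.i.d. instances the theorem does not need tiling. Under the condition in Theorem 2(b), protection is therefore free on every known graph.

## 5 Numerical Illustration

Take an i.i.d. instance with two arms and $\alpha_1<\alpha_2$. Let arm 2 pay either $0$ or $R_2$, and let $\mu_1=(1+\ell)\mu_2$. From (1),
$$\frac{B_2}{\mu_2}\,\mathcal K_2^U(\mu_1)=\begin{cases}\ell-\log(1+\ell),&(\omega-1)\ell\le1,\\ (1+\ell)/\omega+\log(1-1/\omega),&\text{otherwise.}\end{cases}$$
Theorem 2(d) then gives the limiting prices in Table 1. These are evaluations of the formula, not simulations.

| $\omega$ | Known, $\ell=0.05$ | Known, $\ell=0.25$ | Known, $\ell=1$ | Known, $\ell=4$ | Hidden, any $\ell$ |
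|---|---|---|---|---|---|
| 2 | 1 | 1 | 1 | 1.32 | 2 |
| 5 | 1 | 1 | 1.74 | 3.08 | 5 |
| 20 | 1 | 2.40 | 6.30 | 12.03 | 20 |

*Table 1: Optimal sample complexity, relative to that of an agent who may assume independence.*

## 6 Conclusion

The Compound Poisson max-min problem remains the right description of rare-event BAI under local dependence. A known graph only enlarges the reward bounds, which is harmless when the means are close. A hidden graph multiplies the sample complexity by the clique number.

Our upper bounds take $\delta\to0$ first, and for hidden graphs they need $\rho$ exponentially small in $d$. We have not settled the exact constant for untiled graphs outside the free regime, or for clustered rewards with hidden graphs. Dependence between different arms is also open.

## References

- Aaronson, J., Gilat, D., Keane, M. and de Valk, V. (1989). An algebraic construction of a class of one-dependent processes. *Ann. Probab.* 17.
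- Agrawal, S., Juneja, S. and Glynn, P. (2020). Optimal δ-correct best-arm selection for heavy-tailed distributions. *ALT*.
- Ba, W., Fan, L., Glynn, P. and Harrison, J. M. (2026). Poisson limits of Bernoulli bandits. arXiv:2612.47167.
- Barbour, A., Chen, L. and Loh, W.-L. (1992). Compound Poisson approximation for nonnegative random variables via Stein's method. *Ann. Probab.* 20.
- Bhattacharjee, A., Vijayan, S. and Juneja, S. (2023). Best arm identification in rare events. *UAI*.
- Davison, A. and Smith, R. (1990). Models for exceedances over high thresholds. *J. R. Stat. Soc. B* 52.
- Degenne, R. and Serré, G. (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.
- Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20.
- Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.
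- Gavinsky, D., Lovett, S., Saks, M. and Srinivasan, S. (2015). A tail bound for read-k families of functions. *Random Struct. Alg.* 47.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- Honda, J. and Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. *COLT*.
- Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Struct. Alg.* 24.
- Kaufmann, E., Cappé, O. and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
- Kim, S.-H. and Nelson, B. (2006). On the asymptotic validity of fully sequential selection procedures for steady-state simulation. *Oper. Res.* 54.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Moulos, V. (2019). Optimal best Markovian arm identification with fixed confidence. *NeurIPS*.
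- Scott, A. and Sokal, A. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.* 118.
- Shearer, J. (1985). On a problem of Spencer. *Combinatorica* 5.
- Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B* 86.
- Zierahn, L., Koolen, W., Agrawal, S., Katsimerou, C. and van der Hoeven, D. (2026). Best arm identification for bandits with shifting means. arXiv:2610.10488.

## A The lower bound problem and its alternatives

The function $\mathcal K^L$ is convex, nonincreasing and finite on $(0,\infty)$, and vanishes exactly on $[\mu_1,\infty)$. The function $\mathcal K_i^U$ is convex, nondecreasing and finite, and vanishes exactly on $(-\infty,\mu_i]$.

Write $s_i=w_i\gamma^{\alpha_i}$, $\underline\mu=\min_i\mu_i$ and $\theta_0=\underline\mu/4$. For $|\theta|\le\theta_0$, let
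$$\mathcal P_i(w,\theta)=\inf_{x>0}\{s_1\mathcal K^L(x)+s_i\mathcal K^U_i(x+\theta)\}.$$
By monotonicity the infimum is attained in $[\mu_i-|\theta|,\mu_1]$, and $\mathcal P_i(w,0)=\mathcal P_i(w)$. Since $s_1$ and $s_i$ can have different orders in $\gamma$, we need an estimate that is uniform in their ratio.

**Lemma 1.** *Uniformly in $w$ and $\gamma$, $\mathcal P_i(w,\theta)=(1+O(|\theta|))\,\mathcal P_i(w)$.*

*Proof.* The continuous function $\mathcal K^L+\mathcal K^U_i$ has a positive minimum $c_0$ on $[\mu_i,\mu_1]$. Hence
$$\mathcal P_i(w)\ge c_0\min(s_1,s_i).\tag{3}$$
Trying $x=\mu_i-\theta_0$ and $x=\mu_1$ gives $\mathcal P_i(w,\theta_0)=O(\min(s_1,s_i))=O(\mathcal P_i(w))$.

The map $\theta\mapsto\mathcal P_i(w,\theta)$ is nondecreasing. It is also convex, being a partial infimum of a jointly convex function. So for $0\le\theta\le\theta_0$,
$$0\le\mathcal P_i(w)-\mathcal P_i(w,-\theta)\le\mathcal P_i(w,\theta)-\mathcal P_i(w)\le\frac{\theta}{\theta_0}\mathcal P_i(w,\theta_0).\qquad\blacksquare$$

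**Lemma 2.** *Let $\gamma$ be small and let $P_i$ be the law of a shock of arm $i$. For $x\in[\underline\mu/2,\mu_1]$, there is a finitely supported shock law $Q_1$ with mean reward $x+O(\rho)$ and*
$$KL(P_1,Q_1)\le(1+O(\rho))\gamma^{\alpha_1}\mathcal K^L(x).$$
*For $i\ne1$ and $x\in[\mu_i,2\mu_1]$, the same holds for arm $i$ with $\gamma^{\alpha_i}\mathcal K_i^U(x)$ in place of $\gamma^{\alpha_1}\mathcal K^L(x)$.*

*Proof.* Drop the arm index and let $c$ be the maximizer in (1). We replace the intensities $p_j$ by new ones $q_j$.

For arm 1, take $q_j=p_j/(1+ca_j)$. Stationarity gives $\sum_ja_jq_j=x$.

For arm $i\ne1$, take $q_j=p_j/(1-ca_j)$. Optimality gives $x-\sum_ja_jq_j\ge0$, with equality unless $c=1/(\omega B)$. Give intensity $q_0=(x-\sum_ja_jq_j)/(\omega B)$ to the full pattern $(B,\dots,B)$, and set $a_0=\omega B$ and $p_0=0$. If $q_0>0$ this pattern is new, because $ca_j<1$ for all the old ones.

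In both cases $\sum_j a_jq_j=x$, so the $q_j$ are $O(1)$ and the mean reward is $x+O(\rho)$. Also $q_j-p_j=-ca_jq_j$ in the first case, and $q_j-p_j=ca_jq_j$ in the second, including for $j=0$. Therefore
$$\Delta:=\sum_j\Big[p_j\log\frac{p_j}{q_j}+q_j-p_j\Big]$$
equals $\mathcal K^L(x)$ or $\mathcal K^U_i(x)$ respectively.

Let $u=\gamma^\alpha\sum_jp_j$ and $v=\gamma^\alpha\sum_jq_j$. Applying $\log y\le y-1$ to the zero pattern gives
$$KL(P,Q)\le\gamma^\alpha\Delta+\frac{(v-u)^2}{1-v}.$$
Finally, $\Delta\ge\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$, so $(v-u)^2=O(\gamma^{2\alpha}\Delta)$. $\blacksquare$

Now fix $w$ and $i\ne1$. Let $\theta$ be a large constant multiple of $\rho$, and let $x\in[\mu_i-\theta,\mu_1]$ attain $\mathcal P_i(w,\theta)$. Apply Lemma 2 to arm 1 at $x$ and to arm $i$ at $x+\theta$. Arm $i$ then has a strictly larger mean than arm 1, and Lemma 1 gives
$$w_1KL(P_1,Q_1)+w_iKL(P_i,Q_i)\le(1+O(\rho))\,\mathcal P_i(w).\tag{4}$$

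## B Proof of Theorem 1

We use the standard change of measure (Kaufmann et al., 2016, Lemma 1; Lattimore and Szepesvári, 2020, proof of Theorem 33.5). Consider an algorithm that samples i.i.d. sources. Suppose that under laws $(P_j)$ it draws $n_j<\infty$ samples from source $j$ in expectation and outputs 1 with probability at least $1-\delta$. Suppose that under laws $(Q_j)$ it outputs 1 with probability at most $\delta$. Then
$$\sum_jn_jKL(P_j,Q_j)\ge\log\frac1{2.4\delta}.\tag{5}$$

**Part (a).** Assume $\mathbb E[\tau_\delta]<\infty$. The first $n$ rewards of an arm are functions of its shocks with indices in $[1-D,n+D]$. The algorithm can thus be simulated by one that samples shocks and draws $n_j=\mathbb E[N_j(\tau_\delta)]+2D$ of them from arm $j$ in expectation.

The alternatives in (4), taken with $w=(n_j)$, are admissible. Hence (4) and (5) give
$$\log\frac1{2.4\delta}\le(1+O(\rho))\min_{i\ne1}\mathcal P_i\big((n_j)\big)\le(1+O(\rho))\,V_\omega\,\big(\mathbb E[\tau_\delta]+2KD\big).$$

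**Part (b).** *Step 1: Hiding the cliques.* Let $P\ll Q$ be finitely supported reward laws, where $P$ has $\sigma$ atoms. Consider a block of $L=\omega(k+\sigma)$ pulls. Partition it uniformly at random into $k$ groups of size $\omega$ and $\omega\sigma$ singletons. Each part receives one independent draw from $Q$, which is paid at all its pulls. Call the law of the block $Q^{[k]}$. We claim that
$$\limsup_{k\to\infty}\frac1L\,KL\big(P^{\otimes L},Q^{[k]}\big)\le\frac1\omega KL(P,Q).\tag{6}$$

Both block laws are exchangeable, so their divergence equals that of the count vectors $(n_a)$. It is therefore at most the expectation under $P^{\otimes L}$ of $-\log Q^{[k]}((n_a))$.

For counts on the support of $P$ we have $\sum_a\lfloor n_a/\omega\rfloor\ge k$. Choose integers $0\le k_a\le n_a/\omega$ with sum $k$. The counts $(n_a)$ arise if, for each $a$, exactly $k_a$ groups and $n_a-\omega k_a$ singletons take the value $a$. Let $\hat P=(k_a/k)$, and let $q_{\min}$ be the smallest atom of $Q$. The method of types gives
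$$Q^{[k]}\big((n_a)\big)\ge q_{\min}^{\omega\sigma}\,(k+1)^{-\sigma}\,e^{-kKL(\hat P,Q)} .$$
Since $0\le n_a-\omega k_a\le\omega\sigma$, we have $\hat P\to P$ in probability. Bounded convergence proves (6).

*Step 2: Change of measure.* Assume the limit inferior is finite. Take a sequence $\delta\to0$ that attains it and along which $\mathbb E[N_j(\tau_\delta)]/\log(1/\delta)\to w_j$ for each $j$.

Fix $i\ne1$, and take the reward laws $Q_1,Q_i$ from (4) with $\omega=1$. Replace arms 1 and $i$ by i.i.d. blocks with laws $Q_1^{[k]}$ and $Q_i^{[k]}$. Conditionally on the partitions, this bandit is admissible for graphs that are disjoint unions of cliques of size at most $\omega$, and arm 1 is not best. So the algorithm outputs 1 with probability at most $\delta$, conditionally and hence unconditionally.

Apply (5) to blocks, of which arm $j$ uses at most $N_j(\tau_\delta)/L+1$. Letting $\delta\to0$, and then $k\to\infty$ using (6), gives
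$$\omega\le w_1KL(P_1,Q_1)+w_iKL(P_i,Q_i).$$
Applying (4) and minimizing over $i$ gives $\omega\le(1+O(\rho))V_1\sum_jw_j$. $\blacksquare$

## C Proof of Theorem 2

A superscript $(1)$ marks quantities computed with $\omega=1$. Optimal weights are positive, since a zero weight makes some $\mathcal P_i$ vanish.

**(a)** Clearly $\mathcal K_i^U\le\mathcal K_i^{U,(1)}$, so $V_\omega\le V_1$. For $x>\mu_i$, let $c>0$ attain $\mathcal K_i^{U,(1)}(x)$. Trying $c/\omega$ and using strict concavity gives $\mathcal K^U_i(x)>\mathcal K_i^{U,(1)}(x)/\omega$. Also $\mathcal K^L(\mu_i)>0$. Thus, for positive $w$, the objective in (2) strictly exceeds $1/\omega$ times its counterpart at every $x$. Hence $V_\omega>V_1/\omega$.

**(b)** The strictly concave function $g_i(-c)+cx$ has derivative $x-\bar x_i$ at $c=1/(\omega B_i)$. So $\mathcal K^U_i(x)<\mathcal K_i^{U,(1)}(x)$ for $x>\bar x_i$. For $x\le\bar x_i$ the two have the same unique maximizer, and hence the same value and the same derivative in $x$.

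If $x_i^*\le\bar x_i$ for all $i\ne 1$, then each $x_i^*$ is stationary for both convex objectives. So $\mathcal P_i(w)=\mathcal P_i^{(1)}(w)$ and $V_\omega=V_1$.

Conversely, suppose $V_\omega=V_1$ and let $w$ be optimal for $V_\omega$. It is then optimal for $V_1$. Every $\mathcal P^{(1)}_i(w)$ equals $V_1$, since otherwise lowering $w_i$ slightly and renormalizing would increase the minimum. Hence $\mathcal P_i(w)=\mathcal P_i^{(1)}(w)$, which is impossible if $x_i^*>\bar x_i$.

The sufficient conditions follow from $x_i^*\le\mu_1$ and $1/(1-y)\ge1+y$.

**(c) and (d)** The endpoints of $[\mu_i,\mu_1]$ give
$$\mathcal P_i(w)\le\min\{s_1\mathcal K^L(\mu_i),\,s_i\mathcal K_i^U(\mu_1)\}.$$
The first bound is asymptotically exact as $s_i/s_1\to\infty$, and the second as $s_1/s_i\to\infty$, because the minimizer tends to the corresponding endpoint. These bounds give upper bounds on $V_\omega$. To match them, give weight $1/\log(1/\gamma)$ to each arm with $\alpha_i<\alpha_{\max}$.

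In case (c), give the remaining weight to arm 1. This yields $V_\omega\sim\gamma^{\alpha_1}\min_{i\ne1}\mathcal K^L(\mu_i)$, which does not depend on $\omega$.

In case (d), divide the remaining weight among the rarest arms in proportion to $1/\mathcal K^U_i(\mu_1)$. By (3), $\mathcal P_i(w)/\gamma^{\alpha_{\max}}\to\infty$ for all the other rivals. This yields the stated limit. $\blacksquare$

## D Proof of Theorem 3

For $S\subseteq[n]$, define $F(S)$ as in the theorem using partitions of $S$, with $F(\emptyset)=1$. Let $z(S)=\mathbb E F(S)$, and let $\mathcal N(v)$ consist of $v$ and its neighbours. The clusters of $S$ are the components of the subgraph induced by $\{v\in S:Y_v\ne0\}$.

**Step 1: Properties of $F$.** All factors are nonnegative and vertices with $Y_v=0$ have no effect. So $F(S)$ is the product of $F(\Gamma)$ over the clusters $\Gamma$ of $S$. If $\Gamma$ is a clique, then $F(\Gamma)=1+Y(\Gamma)$, because $(1+y)(1+y')\ge1+y+y'$ when $yy'\ge0$.

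For $v\in S$, using $\{v\}$ as a part gives
$$F(S)\le(1+Y_v)F(S\setminus v)\le M\,F(S\setminus v).\tag{7}$$
Let $C$ be the part containing $v$ in an optimal partition of $S$. Then $F(S)=(1+Y(C))F(S\setminus C)$, while $F(S\setminus v)\le(1+Y(C)-Y_v)F(S\setminus C)$. Together with (7), this gives
$$Y_vF(S\setminus C)\le F(S)-F(S\setminus v)\le Y_vF(S\setminus v).\tag{8}$$

**Step 2: An approximate recursion.** Let
$$\mathcal R=F(S)-F(S\setminus v)-Y_vF(S\setminus\mathcal N(v)).$$
If $Y_v=0$, then $\mathcal R=0$. If the cluster $\Gamma$ of $v$ is a clique, then $F(S\setminus\mathcal N(v))=F(S\setminus\Gamma)$, and Step 1 again gives $\mathcal R=0$.

Otherwise $\Gamma$ contains distinct non-adjacent vertices $u,u'$ of one of two kinds. Either both are neighbours of $v$, or $u=v$ and $u'$ is at distance two from $v$. The graph has at most $\binom d2+d(d-1)\le\frac32d^2$ such pairs. For each of them, $W=\mathcal N(v)\cup\mathcal N(u)\cup\mathcal N(u')$ has at most $3d$ vertices.

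By (7), the numbers $F(S\setminus C)$, $F(S\setminus v)$ and $F(S\setminus\mathcal N(v))$ all lie in $[0,M^{3d}F(S\setminus W)]$. By (8), therefore,
$$|\mathcal R|\le bM^{3d}\sum_{\{u,u'\}}\mathbf 1\{Y_u\ne0,\ Y_{u'}\ne0\}\,F(S\setminus W).$$
The variables $Y_u$, $Y_{u'}$ and $F(S\setminus W)$ are mutually independent. So are $Y_v$ and $F(S\setminus\mathcal N(v))$. Taking expectations gives
$$\big|z(S)-z(S\setminus v)-\mathbb E[Y_v]\,z(S\setminus\mathcal N(v))\big|\le bM^{3d}\epsilon^2\sum_{\{u,u'\}}z(S\setminus W).\tag{9}$$

**Step 3: Induction.** We show by induction on $|S|$ that $z(S)>0$ and
$$\Big|\frac{z(S)}{z(S\setminus v)}-1-\mathbb EY_v\Big|\le Ab\epsilon^2\qquad\text{for all }v\in S.\tag{10}$$
Note that $|\mathbb EY_v|\le b\epsilon$, $b\le M$ and $db\epsilon\le1/20$. So (10) puts the ratio within $2b\epsilon\le0.1$ of one, and its logarithm within $4b\epsilon$ of zero.

Applying this to subsets of $S\setminus v$, one vertex at a time, gives
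$$\frac{z(S\setminus W)}{z(S\setminus v)}\le e^{12db\epsilon}<2,\qquad\Big|\frac{z(S\setminus\mathcal N(v))}{z(S\setminus v)}-1\Big|\le e^{4db\epsilon}-1\le8db\epsilon .$$
By (9), the left side of (10) is at most $8db^2\epsilon^2+3d^2M^{3d}b\epsilon^2\le Ab\epsilon^2$. This proves (10), and with it $z(S)>0$.

Multiplying the ratios gives $z([n])\le\prod_v(1+\mathbb EY_v+Ab\epsilon^2)$, which implies the theorem. $\blacksquare$

## E Proof of $\delta$-correctness of TS(C)

Consider any admissible bandit, with means $\nu_i$. Fix an arm, drop its index, and let $u=\nu/R$. The rounded rewards are $G$-dependent with mean $u$. They are nonzero with probability at most $\epsilon=u/\eta$.

**Step 1: A fixed $\lambda$.** We claim that, for $0\le\lambda\le1/\eta$ and $0\le\lambda\le(1-\eta)/\omega$ respectively,
$$\mathbb E\,e^{n\Phi_n(\lambda)}\le e^{n\lambda h_+(u)},\qquad\mathbb E\,e^{n\Phi_n(-\lambda)}\le e^{-n\lambda h_-(u)}.\tag{11}$$

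Let $Y_t=\pm\lambda\tilde X_t$. Every clique has $Y(C)\ge\eta-1$, so $\psi(Y(C))=\log(1+Y(C))$. In both versions, $e^{n\Phi_n(\pm\lambda)}\le F$:

- With known graphs, $\psi$ is subadditive on arguments of one sign. So $\psi(Y(\Gamma))\le\log F(\Gamma)$ for each cluster $\Gamma$.
- With hidden graphs, pad a clique with zeros to $\omega$ terms. Jensen's inequality gives $\frac1\omega\sum_{t\in C}\psi(\omega Y_t)\le\psi(Y(C))$.

For the positive sign with known graphs, we argue directly. Expanding $\prod_\Gamma(1+Y(\Gamma))$ produces distinct monomials, each over pairwise non-adjacent pulls. The product is thus at most the sum of all such monomials, whose expectation is at most $(1+\lambda u)^n$.

In the other three cases, the constant of Theorem 3 with $b=\lambda$ satisfies $A\le H\eta^2$. If $u\le1/(2H)$, then $A\epsilon\le1$ and $Ab\epsilon^2\le\lambda Hu^2$, which gives (11).

If $u>1/(2H)$, the first claim is trivial. For the second, set each $\tilde X_t$ to zero independently with probability $1-1/(2Hu)$. This keeps $G$-dependence and lowers the mean to $1/(2H)$. By (7) with $M=1$ it cannot decrease $F$, so the previous case applies.

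**Step 2: The maximum over $\lambda$.** When $h_\pm(u)$ is finite, $n\Phi_n(\pm\lambda)\mp n\lambda h_\pm(u)$ is $2n/\eta$-Lipschitz in $\lambda$. A grid of mesh $\eta/(2n)$ has at most $3n/\eta^2$ points and loses at most 1 in the maximum. Hence (11) gives
$$\mathbb E\,e^{n\hat{\mathcal K}^L_n(\nu)}\le9n/\eta^2,\qquad\mathbb E\,e^{n\hat{\mathcal K}^U_n(\nu)}\le9n/\eta^2 .$$
When $h_+(u)=\infty$, the first bound holds because $\hat{\mathcal K}^L_n(\nu)=0$.

**Step 3: Union bound.** Fix a best arm $i$, and suppose TS(C) recommends $k$ with $\nu_k<\nu_i$. Take $x=\nu_k$ in the stopping rule and use monotonicity. For some $n,n'\ge1$,
$$n\hat{\mathcal K}^L_{k,n}(\nu_k)+n'\hat{\mathcal K}^U_{i,n'}(\nu_i)\ge\beta(n+n',\delta).$$
For fixed $n,n'$ the two terms are independent. Markov's inequality bounds the error probability by
$$K\sum_{n,n'\ge1}\frac{81nn'}{\eta^4}e^{-\beta(n+n',\delta)}\le9\delta\sum_{r\ge2}\frac{r^3/6}{r^5}<\delta.\qquad\blacksquare$$

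## F Sample complexity guarantee for TS(C)

We treat known graphs first. For an i.i.d. instance, read $C_t=\{t\}$ and $D=0$ below. Take $\eta$ small enough that no nonzero reward is rounded and $1/(\eta B_1)\ge2\sum_jp_{1j}/\underline\mu$.

**Step 1: Almost all clusters are single shocks.** Call a nonzero shock $t$ *crowded* if another nonzero shock $t'$ has $C_{t'}$ meeting or adjacent to $C_t$. There are at most $\omega^2(d+1)$ candidates $t'$. So shock $t$ is crowded with probability $O(d\gamma^{2\alpha_i})$.

By the bounded differences inequality, the following two statements about shocks $1,\dots,n$ fail with probability exponentially small in $n$, for fixed $\gamma$:

- pattern $j$ occurs $n(p_{ij}\gamma^{\alpha_i}+O(\gamma^{2\alpha_i}))$ times;
- at most $O(dn\gamma^{2\alpha_i})$ shocks are crowded.

They therefore hold for all arms and all $n\ge N_0$, where the random integer $N_0$ has finite moments of every order and does not depend on $\delta$. We may assume $N_0\ge D\gamma^{-2\alpha_{\max}}$.

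An uncrowded shock of pattern $j$ with $D<t\le n-D$ forms a cluster with total $a_{ij}/B_i$. The remaining shocks account for $O(dn\gamma^{2\alpha_i})$ nonzero rewards. Since $|\psi(y)|\le|y|/\eta$ and $d/\eta\le H$, for $n\ge N_0$ and $cB_i\ge-(1-\eta)/\omega$ we obtain
$$\Phi_{i,n}(cB_i)=\gamma^{\alpha_i}\big(g_i(c)+O(H\rho|c|)\big).\tag{12}$$
Dividing by $c$ and letting $c\to0$ shows that the sample mean is $\mu_i+O(H\rho)$. So arm 1 leads once every arm has $N_0$ pulls.

**Step 2: Comparing the two max-min problems.** Let $J=[\underline\mu/2,2\mu_1]$. For $x\in J$ we have $B_ih_\pm(x/R_i)=\gamma^{\alpha_i}(x+O(H\rho))$. By (12), there is $\theta=O(H\rho)$ such that, for $n\ge N_0$ and $x\in J$,
$$\gamma^{\alpha_1}\mathcal K^L(x+\theta)\le\hat{\mathcal K}^L_{1,n}(x)\le\gamma^{\alpha_1}\mathcal K^L(x-\theta),$$
$$(1-\eta)\gamma^{\alpha_i}\mathcal K_i^U(x-\theta)\le\hat{\mathcal K}^U_{i,n}(x)\le\gamma^{\alpha_i}\mathcal K_i^U(x+\theta).$$
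The first lower bound uses that the maximizer in (1) is at most $\sum_jp_{1j}/x\le1/(\eta B_1)$. The second follows from concavity, after multiplying the maximizer by $1-\eta$.

In particular, $\hat{\mathcal K}^U_{i,n}$ vanishes at the left end of $J$ and $\hat{\mathcal K}^L_{1,n}$ vanishes at the right end. By monotonicity, the infimum defining $\hat{\mathcal P}_{1,i}$ may be restricted to $J$. Hence
$$(1-\eta)\mathcal P_i(w,-2\theta)\le\hat{\mathcal P}_{1,i}(w)\le\mathcal P_i(w,2\theta).$$
By Lemma 1, once every arm has $N_0$ pulls,
$$\kappa_-\mathcal P_i(w)\le\hat{\mathcal P}_{1,i}(w)\le\kappa_+\mathcal P_i(w)\quad\text{for all }w,\qquad\kappa_\pm=1+O(\eta+H\rho).\tag{13}$$

**Step 3: Tracking and stopping.** The differences $\bar N_i(t)-N_i(t-1)$ sum to one, so the arm pulled has a positive difference. By induction, $N_i(t)\le\bar N_i(t)+1$ for all $i$. Both vectors sum to $t$, so
$$N_i(t)\ge\bar N_i(t)-K\ge\sqrt t/K-K.$$
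Thus (13) holds from time $T_0=K^2(N_0+K)^2$ onward, and $\mathbb E[T_0]<\infty$. For $r>T_0$, the choice of $w(r)$ and (13) give $\min_{i\ne1}\mathcal P_i(w(r))\ge\kappa_-V_\omega/\kappa_+$.

Each $\mathcal P_i$ is a minimum of linear forms with bounded nonnegative coefficients. It is therefore homogeneous, superadditive, monotone and Lipschitz. Put $v=\kappa_-^2V_\omega/\kappa_+$. At any round $t\ge T_0$ that the algorithm reaches,
$$\min_{i\ne1}\hat{\mathcal P}_{1,i}(N(t))\ge v\,(t-T_0-2\sqrt t)-O(1).$$
The algorithm stops once the right side reaches $\beta(t,\delta)$. Since $\sqrt t$ and $\log t$ are $o(t)$, for every $\zeta\in(0,1)$ there is a deterministic $c_\zeta$, independent of $\delta$, with
$$(1-\zeta)\,\tau_\delta\le T_0+\frac{\log(1/\delta)}{v}+c_\zeta .$$
Take expectations, let $\delta\to0$, and then let $\zeta\to0$. This proves the bound for known graphs.

**Step 4: Hidden graphs.** Substitute $\lambda'=\omega\lambda$. Each $\hat{\mathcal K}$ becomes $1/\omega$ times the corresponding expression for the edgeless graph, with the hidden-graph value of $H$ and with ranges $[0,\omega/\eta]$ and $[0,1-\eta]$ for $\lambda'$. On an i.i.d. instance, Steps 1 and 2 with $\omega=1$ then give (13) with $\mathcal P_i^{(1)}/\omega$ in place of $\mathcal P_i$. Step 3 applies unchanged, with $V_1/\omega$ in place of $V_\omega$. $\blacksquare$
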